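# Training Multiple Target Models on One Actively Labeled Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning (AL) for $k$ target models when each model is trained by minimizing its empirical error on all the queried examples. The known realizable guarantee for multiple models relies on distillation and does not cover this protocol. We therefore ask: *"How many labels does one common training set need, and how much does feedback from the oracle help?"* We answer this for realizable problems and models of fixed degree $d\ge2$, such as linear classifiers on $d$-dimensional features. For excess error $\varepsilon$ and $3\le k\le\varepsilon^{-2}$, the minimax label complexity is $\Theta_d(k^{1/(d+1)}\varepsilon^{-2d/(d+1)})$. We also determine it for all larger $k$. Two batches of queries attain this rate. Knowing every label in advance, reweighting and relabeling cannot improve it. With one batch, $k$ is replaced by $k^2$, up to logarithmic factors.

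## 1 Introduction

Annotation is often the largest cost of building a classifier, and active learning lowers it by choosing what to annotate. Tang and Huang [1] observed that one annotation effort may have to serve many models, for example one for each type of device. They introduced AL for multiple target models to describe this situation.

Their paper uses the labels in two ways. In its realizable theory, the learner finds one accurate classifier in the union of the models and projects it onto each model. In its pool-based method DIAM and in its experiments, each model is fitted directly to the common labeled set. The second use is the relevant one when a dataset is handed to other people. The first guarantee says nothing about it, because an example bought for one model enters the training loss of all the others. This leads to our question: *"If every target model is simply fitted to all the queried examples, how does the label complexity grow with the number of models, and how much does feedback help?"*

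In this paper, we determine the minimax rates. For $k$ linear classifiers, each on its own features in $\mathbb R^d$, and $3\le k\le1/\varepsilon$, they are as follows.

| How the common set is chosen | Number of labels |
|---|---|
| At random | $\Theta(\varepsilon^{-2}\log k)$ |
| In one batch | $\tilde\Theta(k^{2/(d+1)}\varepsilon^{-2d/(d+1)})$ |
| In two or more batches | $\Theta(k^{1/(d+1)}\varepsilon^{-2d/(d+1)})$ |

The last lower bound holds on an instance where $2d+2$ examples train any single model, and where distillation needs only $O(\log k)$ labels. Its cost therefore comes from sharing the training set.

Section 2 reviews earlier work. Section 3 defines the problem and gives its label complexity. Section 4 compares this with passive and one-batch learning, and Section 5 presents the algorithms. The longer proofs are in the appendix.

## 2 Related work

Actively collected data can serve a second model poorly [2, 3]. For multiple models, Tang and Huang [1] prove the projection result above and an agnostic bound that is a sum over the models. They leave open a guarantee of strict improvement over passive learning. Huang et al. [4] give a one-batch method for regression on several representations. It has a constant-factor guarantee with an additive term, and its sample bound can be linear in $k$. Hanneke [5] determines the first-order agnostic label complexity of one class, with no restriction on how the labels are used.

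The closest questions come from data selection and teaching, where all labels are known. Hanneke et al. [6] show that $O(\varepsilon^{-1}\log(1/\varepsilon))$ selected examples suffice for empirical risk minimization over one VC class. Zhu et al. [7] teach several Bayesian or linear regression learners with one set and show that diversity raises the cost. Here the labels are unknown, and we seek the joint dependence on $k$, $\varepsilon$ and the number of batches.

Our tools come from discrepancy theory. The exponent $2d/(d+1)$ is that of $\varepsilon$-approximations for one set system [8, 9, 10], and it also appears in boosting [11]. We use the halving method of [8], the chaining of [9], partial coloring [12], and a product decomposition in the style of Smolyak [13]. Balancing a sample on auxiliary variables is familiar in survey sampling [14]. Lower bounds for approximations do not apply to our problem, since a training set need not preserve any error rate. The main new step is a pair of linear models whose minimizers alone force a training set to have low discrepancy.

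## 3 Label Complexity with a Common Labeled Set

### 3.1 Notations and Definitions

Labels are $\pm1$. The target models are $\mathcal T=\{\mathcal C_1,\dots,\mathcal C_k\}$, with union $\tilde{\mathcal T}$. We consider the realizable case of [1], in which the target $h^*$ lies in $\tilde{\mathcal T}$. Write
$$[h,h']=\{x:h(x)\ne h'(x)\},\qquad \mathrm{er}(h)=\mathbb P([h,h^*]),\qquad \nu_i=\inf_{h\in\mathcal C_i}\mathrm{er}(h).$$
A hypothesis $h\in\mathcal C_i$ is *good* if $\mathrm{er}(h)\le\nu_i+\varepsilon$.

Fix an integer $d\ge2$. A model or set system has *degree $d$* if it has at most $2m^d$ traces on any $m\ge1$ points. Classes of VC dimension at most $d$ have degree $d$. So does every *linear model*, which consists of all affine halfspaces applied to a feature map $\phi:\mathcal X\to\mathbb R^d$.

Throughout, implicit constants depend only on $d$, and $\varepsilon$ is below a sufficiently small constant depending only on $d$. We make the usual measurability assumptions.

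**Definition 1. *Sufficient Set:*** A labeled multiset $\mathcal L$ is sufficient for $\mathcal T$ if, for every $i$, every minimizer over $\mathcal C_i$ of the empirical error $\mathrm{er}_{\mathcal L}$ is good. Weighted sets are treated in the same way.

**Definition 2. *Shared Label Complexity:*** $\Lambda^{AL}(k,\varepsilon,\delta)$ is the least $n$ such that every family of $k$ models of degree $d$ admits an algorithm with the following property. For every realizable distribution, it draws finitely many unlabeled examples and queries at most $n$ of them. With probability at least $1-\delta$, the unweighted set of *all* queried examples is sufficient.

We write $\Lambda^{(1)}$ and $\Lambda^{(2)}$ when the queries must be made in one or two batches, and $\Lambda^{PL}$ for random sampling. The rates are expressed through
$$\Phi(k,\varepsilon)=\frac{\psi(k\varepsilon^2)}{\varepsilon^2},\qquad \psi(x)=\begin{cases}x^{1/(d+1)},&x\le1,\\ 1+\ln x,&x>1.\end{cases}$$

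We use two standard facts about a family of VC dimension $V$. Each holds with probability at least $1-\delta$.

- *Approximation theorem* [15]: a random sample of size at least $C(V+\ln(1/\delta))/\gamma^2$ estimates the probability of every member within $\gamma$.
- *Net theorem* [16]: a random sample of size at least $C(V\ln(2/\gamma)+\ln(1/\delta))/\gamma$ meets every member of probability at least $\gamma$.

### 3.2 From a Single Model to Multiple Models

Sufficient sets for separate models cannot simply be merged. Take points $1,\dots,m$ with labels $+,-,+,\dots$ and masses proportional to $1,2,2,\dots,2$. One model predicts $-$ exactly on a prefix that is empty or of odd length. Another predicts $+$ exactly on a prefix of even length. In both, the empty prefix is best by $1/(2m-1)$, and one example identifies it. A set that identifies it in both models must have signed prefix sums that strictly alternate. Hence it contains all $m$ points.

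The next theorem gives the full strength of this conflict.

**Theorem 1.** *For every $k\ge3$ there are $k$ linear models and a realizable distribution on a finite domain such that, with $c=c(d)>0$:*

*(a) Every sufficient set has at least $c\,\Phi(k,\varepsilon)$ distinct points, even if its weights and labels are arbitrary.*

*(b) If $k\ge4$, then on every smaller nonempty, correctly labeled, positively weighted set, some model has no good minimizer.*

*(c) Each single model has a sufficient set of at most $2d+2$ correctly labeled examples. Moreover, $O(\log(k/\delta))$ random labels identify $h^*$ with probability at least $1-\delta$.*

Part (b) shows that no tie-breaking rule avoids the bound. The proof is in Appendix A.2. The algorithm of Section 5 matches this bound without weights and without discarding any query.

**Theorem 2.** *For all $k\ge3$ and $\delta\in(0,1)$,*
$$\Lambda^{AL}(k,\varepsilon,\delta)\asymp\Lambda^{(2)}(k,\varepsilon,\delta)\asymp\Phi(k,\varepsilon).$$

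## 4 Improvements of Active over Passive

We first compute the passive baseline.

**Proposition 1.** *For $k\ge3$, $\Lambda^{PL}(k,\varepsilon,1/32)\asymp\varepsilon^{-2}\ln k$.*

*Proof.* The union $\tilde{\mathcal T}$ has VC dimension $O(\ln k)$, which gives the upper bound.

For the lower bound, let $h^*(x)=x_1$ be a uniform sign. Independently for $2\le i\le k$, let the sign $x_i$ equal $x_1$ with probability $1/2+2\varepsilon$. Model $i$ is linear in $x_i$, and its only good hypothesis is $x_i$. A sample of size $n$ is not sufficient if $x_i\ne x_1$ on at least half of it. These $k-1$ events are independent, with a common probability $p$.

The Bretagnolle–Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$, applied to $n$ coins of bias $1/2\mp2\varepsilon$, gives $p\ge\frac14e^{-64n\varepsilon^2}$. Success requires $(1-p)^{k-1}\ge31/32$. Hence $n\gtrsim\varepsilon^{-2}\ln k$. □

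**Corollary 1.** *Let $\delta=1/32$, $\varepsilon\to0$ and $k=k(\varepsilon)\ge3$. Then $\Lambda^{AL}=o(\Lambda^{PL})$ if and only if $k\le\varepsilon^{-2-o(1)}$.*

*Proof.* The ratio has order $\psi(k\varepsilon^2)/\ln k$. □

For this protocol, the corollary settles the strict improvement question of [1] in the minimax sense. Part of the gain is available before any label is seen. The next theorem shows how much.

**Theorem 3.** *For $3\le k\le1/\varepsilon$ and $0<\delta\le1/32$,*
$$\Phi(k^2,\varepsilon)\lesssim\Lambda^{(1)}(k,\varepsilon,\delta)\lesssim\Phi(k^2,\varepsilon)\ln^2(1/\varepsilon).$$

A single batch must prepare for every pair of models, since any model might contain the target. At $k\asymp1/\varepsilon$, one batch needs $\Omega(\varepsilon^{-2})$ labels, whereas two need $O(\varepsilon^{-2+1/(d+1)})$. The lower bound is proved in Appendix A.3.

## 5 A Discrepancy-based AL Method for Multiple Models

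Let $\mathcal G$ consist of the intersections of two sets of the form $[h,h']$, with hypotheses in $\tilde{\mathcal T}$. It includes the sets $[h,h']$ themselves. It has at most $(2km^d)^4$ traces on $m$ points, so its VC dimension is $O(\ln k)$.

Call an unlabeled pool *$\gamma$-accurate* if it estimates every probability in $\mathcal G$ within $\gamma$. A $\gamma$-accurate pool of any prescribed size above $C\gamma^{-2}\ln k$ can be found with probability $1-\delta/2$, as follows. Draw $\lceil\log_2(4/\delta)\rceil$ candidates, each $\gamma/2$-accurate with probability at least $1/2$. Draw a reference sample that is $\gamma/4$-accurate with probability $1-\delta/4$. Keep a candidate within $3\gamma/4$ of the reference.

If $k>\varepsilon^{-3}$, querying a whole $\varepsilon/2$-accurate pool already costs $O(\Phi(k,\varepsilon))$. So assume $k\le\varepsilon^{-3}$, and put $L=\ln(1/\varepsilon)$. All pools below are $\varepsilon^3$-accurate, and their size is a power of two in $[\varepsilon^{-7},2\varepsilon^{-7}]$.

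For $\kappa\ge1$, define
$$D_\kappa(n)=\sqrt{n\,\omega(\kappa/n)},\qquad \omega(x)=\begin{cases}x^{1/d},&x\le1,\\1+\ln x,&x>1.\end{cases}$$
The function $\omega$ is increasing, and since $d\ge2$,
$$\omega(ax)\le2\sqrt a\,\omega(x)\qquad(a\ge1).\tag{1}$$
Also $\omega(x/\psi(x))\le\psi(x)$, with equality for $x\le1$. Hence, for $A\ge1$,
$$n\ge A\,\Phi(\kappa,\varepsilon)\quad\Longrightarrow\quad D_\kappa(n)\le\varepsilon n/\sqrt A.\tag{2}$$
For a batch $S$, write $\mathrm{dev}_S(G)=\big||S\cap G|-|S|\,\mathbb P(G)\big|$.

**Lemma 1.** *Let $n\le\varepsilon^{-3}$ be a power of two. Without querying, one can select from a pool:*

*(a) a batch $S$ of size $n$ with $\mathrm{dev}_S([h,h'])\lesssim L\,D_{Lk^2}(n)$ for all $h,h'\in\tilde{\mathcal T}$;*

*(b) for any given $g\in\tilde{\mathcal T}$, a batch $S$ of size $n$ with $\mathrm{dev}_S([h,g])\lesssim D_k(n)$ for all $h\in\tilde{\mathcal T}$.*

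*In both cases the batch also satisfies*
$$\mathrm{dev}_S(G)\lesssim L^3\big(1+\sqrt{n\,\mathbb P(G)}\big)\qquad\text{for all }G\in\mathcal G.\tag{3}$$

The proof is in Appendix A.1. In the algorithms, $A$ is a large constant and batch sizes are rounded up to powers of two.

> **Algorithm 1 (One batch).** Query a batch of size $n=AL^2\Phi(k^2,\varepsilon)$ from Lemma 1(a).

> **Algorithm 2 (Two batches).**
> 1. Query a batch $S_1$ of size $m=\varepsilon^{-3/4}$ from Lemma 1(a).
> 2. Choose $g\in\tilde{\mathcal T}$ consistent with these labels.
> 3. From a fresh pool, query a batch $S_2$ of size $n=A\,\Phi(k,\varepsilon)$ given by Lemma 1(b) for $g$.
> 4. Return the labeled set $\mathcal L=S_1\cup S_2$.

*Proof of the upper bounds in Theorems 2 and 3.* It suffices to show that $|\mathrm{er}_{\mathcal L}(h)-\mathrm{er}(h)|\le\varepsilon/2$ for all $h\in\tilde{\mathcal T}$.

For Algorithm 1, note that $\Phi(Lk^2,\varepsilon/L)\le L^2\Phi(k^2,\varepsilon)$. By (2), $L\,D_{Lk^2}(n)\le\varepsilon n/\sqrt A$. Now apply Lemma 1(a) with $h'=h^*$.

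For Algorithm 2, the batch $S_1$ misses $[g,h^*]$, so (3) gives $\mathrm{er}(g)\lesssim L^6/m$. For every $h$,
$$\mathbf 1_{[h,h^*]}=\mathbf 1_{[h,g]}+\mathbf 1_{[g,h^*]\cap[h,h^*]}-\mathbf 1_{[g,h^*]\cap[h,g]}.$$
On $S_2$, apply Lemma 1(b) to the first term and (3) to the other two. On $S_1$, apply Lemma 1(a), then (1) and $k\le\varepsilon^{-3}$. This gives
$$|\mathcal L|\,|\mathrm{er}_{\mathcal L}(h)-\mathrm{er}(h)|\lesssim D_k(n)+L^6\sqrt{n/m}+L^2\sqrt m\,\min\{1,(k^2/m)^{1/(2d)}\}.$$

The first term is at most $\varepsilon n/\sqrt A$. Since $\varepsilon^2n\ge\varepsilon^{2/3}$, the second is at most $L^6\varepsilon^{1/24}\cdot\varepsilon n$.

If $d\ge3$, the third term is $O(L^2\varepsilon^{-3/8})$, while $\varepsilon n\ge\varepsilon^{-1/2}$. If $d=2$, use $\min\{1,x^{1/4}\}\le x^{1/6}$. The third term is then $O(L^2\min\{\varepsilon^{-3/8},k^{1/3}\varepsilon^{-1/4}\})$, while $\varepsilon n\ge\min\{\varepsilon^{-1},k^{1/3}\varepsilon^{-1/3}\}$.

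Thus the last two terms are $o(\varepsilon n)$, uniformly in $k$. Taking $A$ large and $\varepsilon$ small finishes the proof. □

## 6 Conclusion

We determined the label complexity of training $k\ge3$ models on one queried set, up to constants depending on $d$. One round of feedback reduces the effective number of models from $k^2$ to $k$, and further rounds do not improve the minimax rate. The results concern exact minimization of the classification error, and the upper bounds assume realizability in the union. Open problems include the $\ln^2(1/\varepsilon)$ gap for one batch, the dependence of the constants on $d$, and the effect of label noise.

## References

[1] Y.-P. Tang and S.-J. Huang. Active learning for multiple target models. *NeurIPS*, 2022.

[2] D. Lowell, Z. Lipton, and B. Wallace. Practical obstacles to deploying active learning. *EMNLP-IJCNLP*, 2019.

[3] G. van Tulder and M. Loog. On the reusability of samples in active learning. arXiv:2206.06276, 2022.

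[4] S.-J. Huang, Y. Li, Y. Sun, and Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. *ICLR*, 2024.

[5] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[6] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.

[7] X. Zhu, J. Liu, and M. Lopes. No learner left behind: On the complexity of teaching multiple learners simultaneously. *IJCAI*, 2017.

[8] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.

[9] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.

[10] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[11] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *STOC*, 2021.

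[12] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *FOCS*, 2012. arXiv:1203.5747.

[13] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.

[14] J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 2004.

[15] Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[17] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[18] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.

# Appendix

## A Proofs of the Theorems

For a real function $w$ and a finite set $F$, we write $w(F)=\sum_{x\in F}w(x)$.

### A.1 Proof of Lemma 1

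We rely on two published results.

**Lemma i** ([12, Theorem 4], with the tolerance removed by compactness). *Let $x\in[-1,1]^m$. Let finitely many vectors $v\in\mathbb R^m$ have thresholds $c_v\ge0$ with $\sum_v e^{-c_v^2/16}\le m/16$. Then some $x'\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle x'-x,v\rangle|\le c_v\|v\|_2$ for all $v$.*

**Lemma ii** (Haussler's packing lemma [17, Lemma 5.14]). *In a system of degree $d$ on $m$ points, a family whose pairwise symmetric differences exceed $m2^{-j}$ has $O(2^{jd})$ members.*

Call a set system on a finite set $U$ *$(\kappa,\beta)$-chained* if, for every nonempty $Y\subseteq U$, there are finitely many families $V_0,V_1,\ldots\subseteq\{0,\pm1\}^Y$ such that:

- $|V_j|\le\kappa2^{jd}$;
- every vector of $V_j$ has at most $4|Y|2^{-j}$ nonzero entries;
- the indicator of every trace on $Y$ is a sum with at most $\beta$ terms from each $V_j$.

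**Lemma iii.** *A union $\mathcal F$ of $k$ systems of degree $d$ on $U$ is $(O(k),1)$-chained. The intersections of two members of $\mathcal F$ form an $(O(k^2\log(2|U|)),O(\log(2|U|)))$-chained system.*

*Proof.* For each of the $k$ systems and each $0\le j\le\lfloor\log_2|Y|\rfloor+1$, take a maximal family of traces with pairwise distances above $|Y|2^{-j}$. The last family contains all traces. Each member at level $j\ge1$ has a parent at level $j-1$ within distance $2|Y|2^{-j}$. Put the differences between members and their parents in $V_j$, and the indicators at level zero in $V_0$. Lemma ii gives the first claim, with supports of size at most $2|Y|2^{-j}$.

For an intersection $F\cap F'$, write $\mathbf 1_F=\sum_jv_j$ in this way. On the support of $v_j$, decompose $\mathbf 1_{F'}=\sum_iv'_i$ in the same way. Assign the coordinatewise product $v_jv_i'$ to level $i+j$. Its support has size at most $4|Y|2^{-i-j}$. Each pair $(i,j)$ produces $O(k^22^{(i+j)d})$ vectors in total, and $j$ takes $O(\log(2|U|))$ values. □

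**Lemma iv.** *Let $|U|=n$ be even, let $\mathcal F$ be $(\kappa,\beta)$-chained with $\kappa,\beta\ge1$, and let $\mathcal G$ be any system on $U$. Put $\lambda=\ln(n(2+|\mathcal G|))$. There is $\chi:U\to\{\pm1\}$ with $\chi(U)=0$ and*
$$|\chi(F)|\lesssim\beta D_\kappa(n)\quad(F\in\mathcal F),\qquad|\chi(G)|\lesssim\lambda^{3/2}\sqrt{|G|}\quad(G\in\mathcal G).$$

*Proof.* Start from the zero vector. While $m\ge64$ coordinates differ from $\pm1$, apply Lemma i to those coordinates with the following constraints.

Put $a_j=256\kappa2^{jd}/m$. Give the vectors in $V_j$ threshold zero if $a_j\le1$, and threshold $\sqrt{32\ln a_j}$ otherwise. Their contribution to the sum in Lemma i is at most
$$\frac m{256}\sum_j\min\{a_j,1/a_j\}\le\frac m{64}.$$
Give the all-ones vector threshold zero, and give the traces of $\mathcal G$ threshold $4\sqrt\lambda$. The total is at most $m/64+2\le m/16$.

Let $j_0\ge0$ be the first index with $a_{j_0}>1$. The sum over any $F\in\mathcal F$ changes by at most
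$$\beta\sum_{j\ge j_0}\sqrt{128\,m2^{-j}\ln a_j}\lesssim\beta\sqrt{m2^{-j_0}(1+\ln a_{j_0})}\lesssim\beta D_\kappa(m).$$
For the last inequality, if $j_0\ge1$ then $a_{j_0}\le2^d$ and $2^{-j_0}\lesssim(\kappa/m)^{1/d}$. If $j_0=0$, then $\kappa/m>1/256$ and $1+\ln a_0\lesssim\omega(\kappa/m)$.

By (1), $D_\kappa(m)\lesssim(m/n)^{1/4}D_\kappa(n)$, so these changes sum geometrically. There are $O(\lambda)$ steps, and each changes the sum over $G$ by at most $4\sqrt{\lambda|G|}$. Finally, round the remaining coordinates and flip $O(1)$ signs to restore $\chi(U)=0$. This costs $O(1)$ in each nonempty set. □

*Proof of Lemma 1.* Let $U$ be the pool. In case (b), the system $\mathcal F=\{[h,g]\}$ is a union of $k$ systems of degree $d$, so we take $\kappa=O(k)$ and $\beta=1$. In case (a), $[h,h']$ is the disjoint union of $\{h=1\}\cap\{h'=-1\}$ and $\{h=-1\}\cap\{h'=1\}$. So for $\mathcal F=\{[h,h']\}$ we take $\kappa=O(Lk^2)$ and $\beta=O(L)$. In both cases the traces of $\mathcal G$ give $\lambda\lesssim L$.

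Halve $U$ repeatedly with Lemma iv. This gives $S=U_0\subset\dots\subset U_s=U$ with $|U_i|=2^in$. For a fixed set $F$, put $f_i=2^{-i}|U_i\cap F|$.

If $F\in\mathcal F$, then
$$|f_{i-1}-f_i|\lesssim2^{-i}\beta D_\kappa(2^in)\le2^{-i/2}\beta D_\kappa(n),$$
so $|f_0-f_s|\lesssim\beta D_\kappa(n)$.

If $F\in\mathcal G$, then $|f_{i-1}-f_i|\lesssim L^{3/2}2^{-i/2}\sqrt{f_i}$. Thus $M=\max_i|f_i-f_s|$ satisfies $M\lesssim L^{3/2}\sqrt{f_s+M}$, and $M\lesssim L^3(1+\sqrt{f_s})$.

Accuracy of the pool gives $|f_s-n\mathbb P(F)|\le1$. Together with (1), this proves the lemma. □

### A.2 Proof of Theorem 1

We build two models that see almost the same cloud of points. One should label the whole cloud $+$, and the other should label it $-$. Further models then test the balance of a training set in many independent ways.

**The distribution.** Let $q$ be a power of two with $N=q^d\ge1/\varepsilon$. Put
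$$\Delta=3\varepsilon N,\qquad\rho=150\varepsilon,\qquad R=4dN.$$
Before normalization, the domain consists of:

- a *cloud* $Q=\{0,\dots,N-1\}$ with unit masses and labels $\chi$, chosen below;
- $2d-1$ *heavy* points of each label, each of mass $N/(10d)$;
- four *light* points $z_+,z_-,v_+,v_-$, labeled by their subscripts, with respective masses $2\Delta,2\Delta,6\Delta,2\Delta$.

The total mass is at most $2N$.

**The features.** Call a subset of $[0,1]^d$ a *$q$-grid* if any two of its points differ, in some coordinate, by a nonzero multiple of $1/q$. If $x\in Q$ has base-$q$ digits $x_1,\dots,x_d$, most significant first, put
$$u(x)=(x/N,\ x_2/q,\dots,x_d/q).$$
These points form a $q$-grid.

Let $\mathbf c=\frac9{16}e_1+2Re_2$. The $2d-1$ *walls* are $\mathbf a=\mathbf c+Re_1$ and $\mathbf c\pm Re_j$ for $j\ge2$. The other special sites are
$$\mathbf v=\mathbf c-Re_1,\qquad\mathbf z=\mathbf c-4Re_2,\qquad\mathbf b=\mathbf c-e_1/16,\qquad\mathbf o=\mathbf z-2Re_1.$$
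The walls and $\mathbf v$ are the vertices of a cross-polytope that contains $\mathbf b$. Its convex hull with $\mathbf z$ contains the $\ell_1$ ball of radius $R/2$ about $\frac9{16}e_1$, and hence contains $[0,2]^d$.

Define $u'(x)=u(x)$ when $\chi(x)=-1$. Otherwise put
$$u'(x)=u(x)+(\rho/R)(\mathbf a-u(x)).$$
Then $u'(x)\in[0,2]^d$ and $\|u'(x)-u(x)\|_\infty\le2\rho$. For positive points, $u'_1(x)-u_1(x)\ge\rho/2$.

Let $\ell\le q$ be a power of two and $\Gamma=\{0,1/\ell,\dots,(\ell-1)/\ell\}^d$. Identify $Q$ arbitrarily with a product $\Gamma\times Z$, and fix $\mathcal R\subseteq\{\pm1\}^Z$. Each $r\in\mathcal R$ defines two *test maps*. The first sends $(y,i)$ to $y$ if $r_i=1$, and to $\mathbf a$ otherwise. The second does the same for $-r$.

**The models.** A linear model *of sign $s$* places one heavy point of label $s$ on each wall, and all other heavy points at $\mathbf o$. It places $z_s$ at $\mathbf z$ and $v_s$ at $\mathbf v$. The remaining features are as follows.

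| Model | Sign $s$ | Cloud | $z_{-s}$ and $v_{-s}$ |
|---|---|---|---|
| $M_+$ | $+$ | $u$ | at $\mathbf v$ |
| $M_-$ | $-$ | $u'$ | at $\mathbf b$ |
| the $4\lvert\mathcal R\rvert$ test models | each sign | each test map | at $\mathbf a$ |

In a model of sign $s$, a halfspace $H$ represents the hypothesis that predicts $-s$ on $H$ and $s$ elsewhere. The *reference* hypothesis predicts $-s$ only at $\mathbf o$. It exists because $\mathbf o$ has the strictly smallest first coordinate.

We add a model $M_*$ with feature $h^*(x)e_1$, which makes the problem realizable. When $k\ge4$ we also add $M_0$, with feature $h^*(x)e_1$ on $Q$ and $-h^*(x)e_1$ elsewhere. Copies of models bring the total to $k$.

The labels $\chi$ must satisfy
$$|\chi(\phi^{-1}(H))|\le\Delta\quad\text{for all halfspaces }H,\text{ for }\phi=u\text{ and every test map }\phi.\tag{4}$$
By Lemmas iii and iv, such labels exist whenever
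$$D_{|\mathcal R|+1}(N)\le c_0\varepsilon N,\tag{5}$$
where $c_0=c_0(d)>0$.

**Lemma v.** *Under (4), the reference is the only good hypothesis in each model of the table.*

*Proof.* We show that every other hypothesis $H$ has unnormalized excess error at least $\Delta$. This suffices because $\Delta/(2N)>\varepsilon$. Each changed prediction contributes its mass if the reference was right, and minus its mass otherwise.

Call $H$ *admissible* if it contains $\mathbf o$ and no wall. If $H$ is not admissible, the heavy points contribute at least $N/(10d)$, and the light points at least $-12\Delta$. By (4), the cloud contributes at least $-\Delta$, except that in $M_-$ we also subtract the number of $x$ for which $H$ separates $u(x)$ from $u'(x)$. Those points $u(x)$ are $1/q$-separated and lie within $O(\rho)$ of a hyperplane. A volume comparison bounds their number by $O(N(\rho+1/q))$. Since $q\ge\varepsilon^{-1/d}$, the total exceeds $\Delta$ for small $\varepsilon$.

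Now let $H$ be admissible. It contains an occupied location in the convex hull of the walls, $\mathbf v$ and $\mathbf z$. So it contains $\mathbf v$ or $\mathbf z$, and each of these contributes at least $2\Delta$ when contained. With (4), this proves the claim for $M_+$ and the test models.

In $M_-$, the condition $u'(x)\in H$ implies $u(x)\in H$, since $\mathbf a\notin H$. Thus the cloud contributes at least $\eta-\Delta$, where $\eta$ counts the positive points with $u(x)\in H$ and $u'(x)\notin H$. If $\mathbf b\notin H$, we are done. Otherwise $\mathbf b$ contributes $-8\Delta$, and we must show $\eta\ge8\Delta$.

Write $H=\{y:\langle\theta,y\rangle\le t\}$. For $j\ge2$,
$$\langle\theta,\mathbf b\rangle\le t<\langle\theta,\mathbf c\rangle-R|\theta_j|,$$
so $\theta_1>16R|\theta_j|$. Normalize $\theta_1=1$. Then $t\in[3/8,11/16]$, and $|\langle\theta,y\rangle-y_1|<1/N$ on $[0,2]^d$. Therefore $\eta$ counts every positive point with
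$$u_1(x)\in[\,t-\rho/2+1/N,\ t-1/N\,].$$
This interval contains at least $\rho N/2-3\ge22\Delta$ cloud points. By (4), their labels sum to at least $-2\Delta$. Hence $\eta\ge10\Delta$. □

The next estimate is a version of Alexander's bound [10] for a restricted set of directions. Its proof uses the standard Fourier method of discrepancy theory [17]. Put $\Theta=e_2+[0,1]^d$.

**Lemma vi.** *Let $q\ge1$ and let $w$ be a real function on a $q$-grid. Put $G_\theta(t)=w(\{y:t<\langle\theta,y\rangle\le t+1/(4q)\})$. Then*
$$\int_\Theta\int_{\mathbb R}G_\theta(t)^2\,dt\,d\theta\gtrsim\|w\|_2^2/q.$$

*Proof.* Let $\hat w(\xi)=\sum_yw(y)e^{-2\pi i\langle\xi,y\rangle}$. For $\zeta\in[q,2q]$,
$$|\hat G_\theta(\zeta)|=|\hat w(\zeta\theta)|\,\frac{\sin(\pi\zeta/(4q))}{\pi\zeta}\gtrsim\frac{|\hat w(\zeta\theta)|}q.$$
The cube $\zeta\Theta$ contains an axis-parallel cube of side $q$, on which the exponentials in $\hat w$ are orthogonal. Hence $\int_\Theta|\hat w(\zeta\theta)|^2d\theta\ge2^{-d}\|w\|_2^2$. Integrate over $\zeta\in[q,2q]$ and apply Plancherel's theorem. □

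Represent a training set by $w(x)$, the weight of label $+$ at $x$ minus the weight of label $-$. Let $w_Q$ be its restriction to the cloud, and let $n$ be the size of the support of $w_Q$. For $y\in\Gamma$, put $w_y=(w(y,i))_{i\in Z}$.

**Lemma vii.** *Assume (4), and suppose that the reference is an empirical minimizer in every model of the table. Then*
$$\sum_{y\in\Gamma}\langle r,w_y\rangle^2\lesssim\ell\varepsilon^2\|w_Q\|_1^2\qquad(r\in\mathcal R).\tag{6}$$
*If $w_Q\ne0$, then also*
$$1/q\lesssim\varepsilon+\varepsilon^2q\,n^{1-1/d}.\tag{7}$$
*Every sufficient set satisfies the supposition and has $w_Q\ne0$.*

*Proof.* In a model of sign $s$, let $B$ be the set of points whose predictions an admissible halfspace changes. Minimality gives $s\,w(B)\ge0$. Put $\sigma=w(z_+)-w(z_-)$.

For $t\in[1/2,9/16)$, the halfspace $\{y_1\le t\}$ contains exactly the special sites $\mathbf o,\mathbf v,\mathbf b$. The models $M_+$ and $M_-$ give
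$$w_Q(\{u_1\le t\})+w(v_+)+w(v_-)+w(z_-)\ge0,$$
$$w_Q(\{u'_1\le t\})+w(v_+)+w(v_-)+w(z_+)\le0.$$
Thus $\sigma\le w_Q(\{u_1\le t<u_1'\})$. Integrating over $t$ yields
$$\sigma\le32\rho\|w_Q\|_1.\tag{8}$$

For $\theta\in\Theta$ and $|t|\le d+2$, the halfspace $\{\langle\theta,y\rangle\le t\}$ contains exactly the special sites $\mathbf o,\mathbf z$. Write $F_\phi(\theta,t)=w_Q(\{x:\langle\theta,\phi(x)\rangle\le t\})$. Then
$$F_u\ge-w(z_+),\qquad F_{u'}\le-w(z_-),\qquad -w(z_+)\le F_\phi\le-w(z_-)\tag{9}$$
for every test map $\phi$. At $t=-1$, this gives $w(z_+)\ge0\ge w(z_-)$, so $\sigma\ge0$. For a sufficient set, each reference is the unique minimizer by Lemma v. These inequalities are then strict, and (8) gives $w_Q\ne0$.

By (9), every increment of $F_\phi$ for a test map has absolute value at most $\sigma$. Lemma vi on $\Gamma$ gives $\sum_{y\in\Gamma}w(\phi^{-1}(y))^2\lesssim\ell\sigma^2$. Apply this to both test maps of $r$ and use (8). This proves (6).

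For (7), let $E(\theta,t)$ be the sum of $|w(x)|$ over cloud points with $|\langle\theta,u(x)\rangle-t|\le2(d+1)\rho$. Then $|F_u-F_{u'}|\le E$, so (9) gives $0\le F_u+w(z_+)\le\sigma+E$. By Lemma vi,
$$\|w_Q\|_2^2/q\lesssim\sigma^2+\int_\Theta\int_{\mathbb R} E^2\,dt\,d\theta.$$

A fixed point is counted by $E$ on a set of pairs $(\theta,t)$ of measure $O(\rho)$. Two distinct points $x,x'$ are both counted on a set of measure $O(\rho^2/\|u(x)-u(x')\|_\infty)$. To see this, integrate first in $t$, and then in the coordinate of $\theta$ in which the two points differ most.

The $j$-th nearest neighbor of a grid point is at distance $\gtrsim j^{1/d}/q$. So the reciprocal distances from one point to any $n$ others sum to $O(qn^{1-1/d})$. Using $2|w(x)w(x')|\le w(x)^2+w(x')^2$, we obtain
$$\iint E^2\lesssim(\varepsilon+\varepsilon^2qn^{1-1/d})\|w_Q\|_2^2.$$
Finally, (8) gives $\sigma^2\lesssim\varepsilon^2n\|w_Q\|_2^2$, and $n\le qn^{1-1/d}$ because $n\le q^d$. This proves (7). □

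*Proof of Theorem 1.* In $M_0$, the cloud points outweigh the oppositely labeled points by at least $N/4$ at each of the two feature values. So the only good hypothesis of $M_0$ is right on $Q$ and wrong elsewhere. It cannot be a minimizer on a nonempty correctly labeled set that avoids $Q$.

Consequently, both (a) and (b) follow if we show $n\gtrsim\Phi(k,\varepsilon)$ whenever the references are minimizers and $w_Q\ne0$. Let $A$ be a large constant.

*Case 1: $3\le k<8$.* Take $\mathcal R=\emptyset$, and let $q$ be the least power of two with $q^{d+1}\ge A\varepsilon^{-2}$. Since $D_1(N)=\sqrt{N/q}$, condition (5) holds. As $\varepsilon q\to0$, inequality (7) gives
$$n^{1-1/d}\gtrsim(\varepsilon q)^{-2}\asymp q^{d-1}.$$
Hence $n\gtrsim q^d\asymp\Phi(k,\varepsilon)$.

*Case 2: $8\le k\le\varepsilon^{-2}$.* Let $K$ be the largest power of $2^d$ with $4K+4\le k$. Let $\ell$ be the least power of two with $K\ell^{d+1}\ge A\varepsilon^{-2}$. Then $\ell\asymp(k\varepsilon^2)^{-1/(d+1)}$.

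Take $Z=\{1,\dots,K\}$, so that $N=K\ell^d\ge\varepsilon^{-4/3}$. Let $\mathcal R$ be the rows of a $K\times K$ Hadamard matrix. Since $D_K(N)=\sqrt{N/\ell}\le\varepsilon N/\sqrt A$, condition (5) holds. Averaging (6) over the rows gives
$$\|w_Q\|_2^2\lesssim\ell\varepsilon^2\|w_Q\|_1^2\le\ell\varepsilon^2n\|w_Q\|_2^2.$$
Hence $n\gtrsim1/(\ell\varepsilon^2)\asymp\Phi(k,\varepsilon)$.

*Case 3: $k>\varepsilon^{-2}$.* If $k\varepsilon^2$ is below a constant depending on $d$, use Case 2 with fewer models. Otherwise $T=\lfloor\frac14\ln(k\varepsilon^2)\rfloor$ is large. Take $\ell=1$, and let $N$ be the least power of $2^d$ with $N\ge AT/\varepsilon^2$.

By the net theorem, some $\mathcal R\subseteq\{\pm1\}^N$ of size $O(Ne^{3T})$ meets every halfspace of uniform probability at least $(3/32)^T$. Since $D_{|\mathcal R|+1}(N)\lesssim\sqrt{NT}\le\varepsilon N/\sqrt A$, condition (5) holds. Also $4|\mathcal R|+4\le e^{4T}/\varepsilon^2\le k$ for large $T$.

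For uniform signs $r$ and any real vector $f$, the Paley–Zygmund inequality and symmetry give
$$\Pr\big(\langle r,f\rangle\ge\|f\|_2/2\big)\ge3/32.\tag{10}$$
Following the blocking argument of [18], split the support of $w_Q$ into at most $T$ groups of size at most $\lceil n/T\rceil$, and apply (10) to each group. With probability at least $(3/32)^T$,
$$\langle r,w_Q\rangle\ge\frac{\|w_Q\|_1}{2\sqrt{\lceil n/T\rceil}}.$$
So this holds for some $r\in\mathcal R$. By (6), $\lceil n/T\rceil\gtrsim\varepsilon^{-2}$. Since $\varepsilon$ is small, $n\gtrsim T/\varepsilon^2\asymp\Phi(k,\varepsilon)$.

It remains to prove (c). For a model of sign $s$, take its heavy points on the walls, one heavy point at $\mathbf o$, and $z_s,v_s$. By the convex hull property, only the reference is consistent with these $2d+2$ examples. Two oppositely labeled cloud points suffice for each of $M_*$ and $M_0$.

Every reference in the table is constant on $Q$, and the best hypothesis of $M_0$ errs on all heavy points. The other hypotheses of these models are worse. The hypotheses of $M_*$ other than $h^*$ err on an entire label class. Thus every hypothesis in $\tilde{\mathcal T}$ other than $h^*$ has error at least $1/10$. By the net theorem, $O(\log(k/\delta))$ random labels eliminate them all. □

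### A.3 Proof of the Lower Bound in Theorem 3

If $k$ is bounded by a constant depending on $d$, the claim follows from Theorem 1. Otherwise, let $K$ be the largest power of $2^d$ below $k/C$, where $C$ is a large absolute constant.

By (10) and the approximation theorem for halfspaces, there are $\xi_1,\dots,\xi_J\in\{\pm1\}^K$, with $J=O(K)$, such that
$$\#\{j:\langle\xi_j,f\rangle\ge\|f\|_2/2\}\ge J/16\qquad\text{for every }f\in\mathbb R^K.\tag{11}$$

Use the construction of A.2 with $Z=\{1,\dots,K\}^2$. Let $\ell$ be the least power of two with $K^2\ell^{d+1}\ge A\varepsilon^{-2}$. Then $N=K^2\ell^d\ge\varepsilon^{-4/3}$. Since $k\le1/\varepsilon$, we have $\ell\asymp(k^2\varepsilon^2)^{-1/(d+1)}$. Let $\mathcal R$ consist of the $K$ functions $(i,i')\mapsto r_i$, where $r$ is a row of a $K\times K$ Hadamard matrix.

Intersect each set in (4) with each of the $2J$ sets $\{(y,i,i'):\xi_j(i')=\pm1\}$. The result is a union of $O(K^2)$ systems of degree $d$. By Lemmas iii and iv, it has a coloring $\chi$ of discrepancy $O(\sqrt{N/\ell})=O(\varepsilon N/\sqrt A)$. For large $A$, all $J$ labelings
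$$\chi_j(y,i,i')=\chi(y,i,i')\,\xi_j(i')$$
therefore satisfy (4).

The $J$ resulting problems have the same marginal distribution, the same $M_+$ and the same test models. Let $\mathcal T$ contain these common models, together with $M_-$ and $M_*$ for every $j$. This uses $4K+1+2J\le k$ models, and all $J$ targets are realizable.

A one-batch algorithm selects a multiset of at most $n$ points, with multiplicities $\mu$, whose law does not depend on $j$. Suppose that it succeeds with probability at least $31/32$ for every $j$. Then some fixed $\mu$ is sufficient for a set $I$ of at least $31J/32$ targets.

For $j\in I$, apply Lemma vii to the models built from $\chi_j$. Here $w_Q=\mu_Q\chi_j$, so $\mu_Q\ne0$. Define $f_{y,i}\in\mathbb R^K$ by $f_{y,i}(i')=\mu(y,i,i')\chi(y,i,i')$. Averaging (6) over the Hadamard rows gives
$$\sum_{y,i}\langle\xi_j,f_{y,i}\rangle^2\lesssim\ell\varepsilon^2n\|\mu_Q\|_2^2\qquad(j\in I).$$
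By (11), for each $(y,i)$ at least $J/32$ indices $j\in I$ satisfy $\langle\xi_j,f_{y,i}\rangle^2\ge\|f_{y,i}\|_2^2/4$. Summing over $j\in I$ yields
$$\frac J{128}\|\mu_Q\|_2^2\lesssim J\ell\varepsilon^2n\|\mu_Q\|_2^2.$$
Hence $n\gtrsim1/(\ell\varepsilon^2)\asymp\Phi(k^2,\varepsilon)$. □
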